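# Online Semi-infinite Linear Programming: Minimax Regret under a General Position Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online semi-infinite linear programming when the dual variable is restricted to the cone generated by $q$ non-negative basis functions. For this formulation, Zong and Jiang (2026) give an algorithm with regret $O(q\log T+q/\varepsilon)$ under a general position gap $\varepsilon$. We determine how far this bound can be improved. Under stochastic input, the minimax regret is, up to absolute constants,

$$\min\left\{T,\ \sqrt{T\log\Big(1+\frac{q}{1+\varepsilon^2T}\Big)}\right\}.$$

In particular, it is $\Theta(\sqrt q/\varepsilon)$ once $T\ge q/\varepsilon^2$. The lower bound holds against the hindsight optimum, even for policies that know the distribution and make fractional decisions. The upper bound is attained by a first-order algorithm that does not know the distribution, needs no finite-support assumption, and never violates a projected constraint. The algorithm has the same guarantee under random permutation, where we prove a matching lower bound for long horizons. We also treat other norms, an unknown gap, and general reward and cost functions.

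**Keywords:** semi-infinite programming, online linear programming, minimax regret, general position gap, mirror descent

## 1. Introduction

In this paper, we study the best possible regret in online semi-infinite linear programming (OSILP). In each of $T$ periods, a request arrives with a reward and a consumption profile over a very large, possibly infinite, set of constraints. The decision maker must accept or reject it immediately, and is compared with the optimal solution in hindsight.

Zong and Jiang (2026) make this problem tractable by writing the dual variable as a non-negative combination of $q$ non-negative basis functions. This replaces the original constraints by $q$ projected ones. They obtain regret $O(q\sqrt T)$ for i.i.d. requests. Their strongest bound, $O(q\log T+q/\varepsilon)$, holds under a general position gap (GPG): the optimal price stays optimal when the budget moves within a Euclidean ball of radius $\varepsilon$.

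In classical online LP, the number of resources is often treated as a constant. In OSILP, $q$ is a design choice, and it must grow if the projected constraints are to describe the original ones more closely. We therefore ask for the regret as a joint function of $T$, $q$ and $\varepsilon$.

### 1.1 Main Results and Contributions

Define

$$\Gamma=\Gamma(T,q,\varepsilon)=\sqrt{T\log\Big(1+\frac{q}{1+\varepsilon^2T}\Big)}.$$

This quantity is of order $\sqrt{T\log q}$ when $\varepsilon^2T\le1$. It is of order $\sqrt{T\log(2q/(\varepsilon^2T))}$ when $1\le\varepsilon^2T\le q$, and of order $\sqrt q/\varepsilon$ when $\varepsilon^2T\ge q$.

1. **A Lower Bound in All Three Parameters.** For every $q\ge2$, every $T$ above an absolute constant and every $\varepsilon$ below an absolute constant, we construct an i.i.d. instance with gap $\varepsilon$ on which every feasible policy has regret $\Omega(\min\{T,\Gamma\})$ (Theorem 1). Hence no horizon-free bound can grow more slowly than $\sqrt q/\varepsilon$. Moreover, the gap gives no improvement in order until $\varepsilon^2T=q^{1-o(1)}$.

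2. **A Matching First-order Algorithm.** A restarted mirror descent method has regret $O(\Gamma)$ for every bounded distribution with gap $\varepsilon$ (Theorem 3). It uses $O(q)$ memory and $O(q\log q)$ operations per period. Thus the term $q\log T$ can be removed and the term $q/\varepsilon$ can be reduced to $\sqrt q/\varepsilon$, but no further.

3. **Bounded Regret under Random Permutation.** The same algorithm has regret $O(\Gamma)$ when a fixed collection of requests with gap $\varepsilon$ arrives in random order (Theorem 4). This is optimal once $T$ exceeds a constant multiple of $q/\varepsilon^2$ (Theorem 2).

**Table 1.** Comparison with prior work, for $q$ constraints and budgets proportional to $T$.

| Work | Setting | Regret |
|---|---|---|
| Agrawal et al. (2014), Kesselheim et al. (2014) | random permutation, no gap | $\Theta(\sqrt{T\log q})$ |
| Gao et al. (2025) | i.i.d., sharp dual | $O(\log T)$ for fixed $q,\varepsilon$ |
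| He et al. (2025) | finitely many types, known law, gap | bounded in $T$ |
| Li and Zhang (2026) | finitely many types, unknown law | bounded in $T$, constant depends on the types |
| Zong and Jiang (2026) | i.i.d., gap | $O(q\log T+q/\varepsilon)$ |
| Zong and Jiang (2026) | random permutation, no gap | $O(q\sqrt T\log T)$ |
| This paper | i.i.d., gap | $\Theta(\min\{T,\Gamma\})$ |
| This paper | random permutation, gap | $O(\Gamma)$, and $\Theta(\sqrt q/\varepsilon)$ for long horizons |

In addition, we show that an $\ell_p$ gap with $1\le p\le2$ has long-horizon regret $\Theta(q^{1/p}/\varepsilon)$. So $q/\varepsilon$ is the correct order under the weaker $\ell_1$ gap.

### 1.2 Related Literature

**Online Linear Programming.** Without a gap, the optimal dependence on the number of constraints is known (Kesselheim et al. 2014, Agrawal and Devanur 2015, Gupta and Molinaro 2016). The lower bound is due to Agrawal et al. (2014), and we borrow their device of indexing constraints by a hypercube. We claim no novelty for the rate at $\varepsilon=0$. Dual first-order policies are developed by Li et al. (2020) and Balseiro et al. (2023).

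**Bounded Regret and the General Position Gap.** With finitely many request types, bounded regret is known under non-degeneracy (Jasin and Kumar 2012, Chen et al. 2024) and without it (Bumpensanti and Wang 2020, Vera and Banerjee 2021). Li and Zhang (2026) attain it with a first-order method, and note that the constant can be exponential in the number of resources. The gap is used by Kerimov et al. (2024), Gupta (2024) and He et al. (2025). Lower bounds of order $1/\varepsilon$ in fixed dimension appear in Kerimov et al. (2024) for dynamic matching, and in Arlotto and Gurvich (2019) for the multisecretary problem with a type of mass $\varepsilon$. Our rare corrective requests follow the latter idea. To our knowledge, the joint dependence on $(T,q,\varepsilon)$ has not been determined before, even for ordinary online LP.

**First-order Methods under Growth Conditions.** Restarts are a standard way to exploit sharp growth (Yang and Lin 2018). Centering a queue or a price at an estimated multiplier appears in Huang and Neely (2011) and Gao et al. (2025). Ma et al. (2025) update the budget at geometric epochs. Lyu (2026) and Li and Zhang (2026) use schedules governed by $\min\{t,T-t\}$. Our mirror map is the hyperbolic entropy of Ghai et al. (2020). We combine these ingredients with a tuning and a telescoping analysis that lose no factor in $q$ or $T$. The middle regime of $\Gamma$ resembles the discrepancy bound of Spencer (1985), although we use no discrepancy theorem.

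## 2. Problem Formulation

The semi-infinite LP is

$$\max\ \sum_{t=1}^Tr_tx_t\quad\text{s.t.}\quad\sum_{t=1}^Ta_tx_t\le Td,\qquad x\in[0,1]^T,\tag{1}$$

where $a_t$ and $d$ are indexed by the constraints. Let $\Phi$ have $q$ non-negative columns, and set $c_t=\Phi^\top a_t$ and $D=\Phi^\top d$. The projected LP of Zong and Jiang (2026) is

$$R^*_\Phi=\max\ \sum_{t=1}^Tr_tx_t\quad\text{s.t.}\quad\sum_{t=1}^Tc_tx_t\le TD,\qquad x\in[0,1]^T.\tag{2}$$

It is a relaxation of (1). A policy knows $T$ and $D$, may randomize, and chooses $x_t\in[0,1]$ after seeing the first $t$ requests.

**Definition 1.** In the *stochastic input model*, the requests $(r_t,c_t)$ are i.i.d. with law $\mathcal P$. In the *random permutation model*, an unknown multiset of $T$ requests arrives in uniformly random order, and $\mathcal P$ denotes its empirical law.

For $w\in\mathbb R^q_{\ge0}$, define

$$F_t(w)=D^\top w+(r_t-c_t^\top w)^+,\qquad f(w)=D^\top w+\mathbb E_{\mathcal P}(r-c^\top w)^+.$$

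### 2.1 Assumptions

**Assumption 1 (Bounded Data).** $|r_t|\le1$, $\|c_t\|_\infty\le1$, and $\underline D\le D_i\le1$ for all $i$, where $\underline D>0$.

**Assumption 2 (General Position Gap).** For some $\varepsilon\in[0,\underline D]$, there is a $w^*\ge0$ that minimizes $\hat D^\top w+\mathbb E_{\mathcal P}(r-c^\top w)^+$ over $w\ge0$ for every $\hat D$ with $\|\hat D-D\|_2\le\varepsilon$.

Choosing the worst $\hat D$ for each $w$ shows that Assumption 2 is equivalent to

$$f(w)\ge f(w^*)+\varepsilon\|w-w^*\|_2\qquad\text{for all }w\ge0.\tag{3}$$

The case $\varepsilon=0$ imposes no gap. The restriction $\varepsilon\le\underline D$ is mild: for non-negative consumption, (3) already forces $\varepsilon\le\min_iD_i$.

Zong and Jiang center the ball at $d$, and their proofs use the gap through (3). The two formulations agree when $\Phi$ has orthonormal columns. In general, theirs implies ours with radius $\varepsilon\sigma_{\min}(\Phi)$.

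Optimality of $w^*$ and weak duality give

$$\underline D\|w^*\|_1\le f(w^*)\le f(0)\le1,\qquad R^*_\Phi\le U:=\sum_{t=1}^TF_t(w^*).\tag{4}$$

### 2.2 Performance Measure

On a given instance, the regret and the violation of a policy $\pi$ are

$$\mathrm{Reg}_T(\pi)=\mathbb E\Big[R_\Phi^*-\sum_tr_tx_t\Big],\qquad v(\pi)=\mathbb EV,\qquad V=\Big\|\Big(\sum_tc_tx_t-TD\Big)^+\Big\|_\infty .$$

A policy is *feasible* if $V=0$ almost surely. It then has zero violation against every test function $\Phi w$ with $w\ge0$. As in Zong and Jiang (2026), feasibility refers to the projected constraints.

Our upper bounds also hold against the optimum of (1), which is at most $R_\Phi^*$. Our lower bounds also apply to (1). To see this, take the index set $[0,q)$, let the basis functions be the indicators of the unit cells, and let all data be constant on each cell. The basis is then orthonormal, and (1) coincides with (2).

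Throughout, $C$ is an absolute constant that may change from line to line. We write

$$M(n)=\frac q{1+\varepsilon^2n},\quad L(n)=\log(e+M(n)),\quad\lambda(n)=\frac{\varepsilon^2n}q,\quad N=\min\Big\{T,\frac q{\varepsilon^2}\Big\},$$

with $N=T$ if $\varepsilon=0$.

## 3. A Lower Bound for All Policies

### 3.1 The Hard Instance

Let $\alpha=2^{-9}$, $0\le\varepsilon\le2^{-16}$ and $\gamma=30\varepsilon$. Take positive integers $n,z,h$ such that

$$2^zh\le q,\qquad4z\le n\le2^{-30}T,\qquad\gamma\sqrt{n/h}\le\alpha,\tag{5}$$

and put $\delta=\alpha\sqrt{z/n}$.

There are $q_0=2^zh$ *active* constraints, indexed by $(s,j)\in\{\pm1\}^z\times[h]$. We view them as $2^z$ groups of size $h$. The other $q-q_0$ constraints are never consumed. All budgets are $D_i=1/4$. Let $w^*$ equal $1/q_0$ on the active constraints and $0$ elsewhere.

Each request has a *shape* $\xi\in[-1,1]^{q_0}$ and consumes $c=(\mathbf 1+\xi)/2$ on the active constraints. A *label* $(i,\sigma)\in[z]\times\{\pm1\}$ defines the shape $\xi_{(s,j)}=\sigma s_i$. There are four kinds of request.

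| Kind | Probability | Shape | Reward |
|---|---|---|---|
| high | $1/4$ | uniformly random label | $1$ |
| corrective | $\delta$ | uniformly random label | $1/2$ |
| generic | $\gamma$ | uniform on $\{\pm1\}^{q_0}$ | $c^\top w^*$ |
| flat | $3/4-\delta-\gamma$ | $0$ | $1/2$ |

High requests satisfy $r=c^\top w^*+1/2$, and all others satisfy $r=c^\top w^*$.

High requests create a random imbalance between the groups. Over the whole horizon there are enough corrective requests to cancel it, but in the last $n$ periods there are too few. Generic requests create the gap. They barely help to cancel the imbalance, because their average effect on a group is only of order $h^{-1/2}$.

**Lemma 1.** *The instance satisfies Assumption 1 with $\underline D=1/4$, and satisfies (3) with $2\varepsilon$ in place of $\varepsilon$.*

**Lemma 2.** $\mathbb E[U-R_\Phi^*]\le\sqrt{zn}/100$.

**Lemma 3.** *Every policy satisfies $\mathbb E[U-\sum_tr_tx_t+V]\ge0.12\sqrt{zn}$.*

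### 3.2 Stochastic Input Model

Condition (5) requires groups of size about $1+\varepsilon^2n$. This leaves room for about $M(n)$ groups, so $z$ can be of order $L(n)$. Taking $n$ proportional to $N$ gives our main lower bound. The proofs for this section are in Appendix B.

**Theorem 1.** *Let $q\ge2$, $T\ge2^{32}$ and $0\le\varepsilon\le2^{-16}$. There is a finitely supported law $\mathcal P$ on $[0,1]\times[0,1]^q$ that satisfies Assumptions 1 and 2 with $D=\mathbf 1/4$ and has the following property. Under the stochastic input model, every policy $\pi$, even one that knows $\mathcal P$, satisfies*

$$\mathrm{Reg}_T(\pi)+v(\pi)\ge C^{-1}\min\{T,\Gamma(T,q,\varepsilon)\}.$$

We have not optimized the constants. For $\varepsilon>0$, (3) is also a Hölder error bound with exponent one. The instance therefore meets all hypotheses of the logarithmic bound of Zong and Jiang (2026).

### 3.3 Random Permutation Model

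Here the realized multiset must itself have a gap, so the result does not follow directly from Theorem 1.

**Theorem 2.** *Let $q\ge2$, $0<\varepsilon\le2^{-16}$ and $T\ge2^{16}q/\varepsilon^2$. For every policy $\pi$, there is a multiset satisfying Assumptions 1 and 2 with $D=\mathbf 1/4$ on which, under the random permutation model,*

$$\mathrm{Reg}_T(\pi)+v(\pi)\ge C^{-1}\sqrt q/\varepsilon.$$

## 4. An Optimal First-order Algorithm

Our algorithm splits the horizon into blocks whose lengths first double and then roughly halve. In each block it runs mirror descent centered at the average price of the previous block. A queue $Q$ records excess consumption. The queue left at the end of a block is a debt, which is spread evenly over the budget of the next block.

Set

$$W=\frac2{\underline D},\qquad\mathcal W=\{w\ge0:\|w\|_1\le W\},\qquad n_0=\Big\lceil\frac{10^4\log(e+q)}{\underline D^2}\Big\rceil .$$

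Maxima and $\sinh$ act coordinatewise.

---

**Algorithm 1. Restarted mirror descent with carried debt**

**Input:** $T$, $D$, $\underline D$, $\varepsilon$. Initialize $\bar w_0=0$ and $y_0=0$.

For $k=1,2,\dots$, with $t_k$ periods already elapsed:

1. Set $n_k=\min\{t_k+n_0,\lfloor(T-t_k)/2\rfloor\}$. If $n_k<n_0$, reject all remaining requests and stop.

2. Set $Q=0$ and
$$\eta_k=\sqrt{\frac{L(n_k)}{n_k}},\qquad\beta_k=\frac{2W}{q+\varepsilon^2n_k},\qquad\omega_k(Q)=\bar w_{k-1}+\beta_k\sinh(\eta_kQ).$$

3. For each $t\in I_k=\{t_k+1,\dots,t_k+n_k\}$:
   - Set $w_t=\omega_k(Q)$, observe $(r_t,c_t)$, and set $\tilde x_t=\mathbb I\{r_t>c_t^\top w_t\}$.
   - Set $x_t=\tilde x_t$ if $\sum_{s\le\tau}c_s\tilde x_s\le TD$ for all $\tau\le t$. Otherwise set $x_t=0$.
   - Set $g_t=c_t\tilde x_t-D+y_{k-1}/n_k$.
   - Replace $Q$ by $Q^+=\max\{Q+g_t-\kappa_t\mathbf 1,\ \omega_k^{-1}(0)\}$, where $\kappa_t\ge0$ is the least value for which $\omega_k(Q^+)\in\mathcal W$.

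4. Set $y_k=Q$ and $\bar w_k=n_k^{-1}\sum_{t\in I_k}w_t$.

---

The algorithm is feasible by construction. To find $\kappa_t$, sort the $q$ values at which a price reaches zero. Between consecutive values, the equation $\|\omega_k(Q^+)\|_1=W$ is quadratic in $e^{\eta_k\kappa_t}$. Given $c_t$, a period therefore takes $O(q\log q)$ operations.

If $T<2n_0$, the algorithm rejects everything. In Lemmas 4–6 and Proposition 1 we assume $T\ge2n_0$ and Assumption 1. Let $K$ be the number of blocks, let $T'=\sum_{k\le K}n_k$, and set $\bar w_{K+1}=0$. The proofs for this section are in Appendix C.

**Lemma 4.** *(i) $n_1=n_0$, and $n_k/3\le n_{k+1}\le2n_k$ for $k<K$. At least $n_k$ periods follow block $k$, and $n_K\le T-T'<2n_0$.*

*(ii) The lengths form a doubling run followed by a run in which each length is at most $2/3$ of the previous one.*

*(iii) In block $k$, $\eta_k\le1/100$ and $\|Q\|_\infty\le\underline Dn_k/8$.*

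The key step is to compare the prices in each block with the average price of the *next* block. The value of the debt then cancels exactly.

**Lemma 5.** *Let $v_k=\bar w_{k+1}-\bar w_{k-1}$ and*

$$E_k=\frac1{\eta_k}\sum_{i=1}^q|v_{k,i}|\log\Big(1+\frac{2|v_{k,i}|}{\beta_k}\Big)+20\eta_k\sum_{t\in I_k}\big(q\beta_k+\|w_t-\bar w_{k-1}\|_1\big).$$

*On every input sequence, $\sum_tr_tx_t\ge\sum_{t\le T'}F_t(w_t)-\sum_kE_k$.*

The error $E_k$ is large only if the prices move. In that case some of them are far from $w^*$, and (3) supplies a compensating gain. To quantify this, let

$$A_k=\frac1{n_k}\sum_{t\in I_k}\|w_t-w^*\|_2,\qquad A_0=A_{K+1}=\|w^*\|_2,\qquad\rho_k=A_{k-1}+A_k+A_{k+1},$$

and let $G(n)=\sqrt{nL(n)}/(1+\lambda(n))$.

**Lemma 6.** $E_k\le\varepsilon n_k\rho_k/12+CW\,G(n_k)$.

The function $G$ grows until $n$ is of order $q/\varepsilon^2$ and decays polynomially afterwards. The blocks of length about $N$ therefore dominate the sum, and no factor $\log T$ appears.

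**Proposition 1.** *On every input sequence,*

$$\sum_tr_tx_t\ge\sum_{t\le T'}\Big(F_t(w_t)-\frac\varepsilon2\|w_t-w^*\|_2\Big)-n_0-CW\Gamma.$$

### 4.1 Stochastic Input Model

**Theorem 3.** *Under the stochastic input model and Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\pi_{\mathrm{ALG1}})\le\frac C{\underline D}\,\Gamma(T,q,\varepsilon)\qquad\text{and}\qquad v(\pi_{\mathrm{ALG1}})=0.$$

*In particular, for $\varepsilon>0$ its regret is at most $C\sqrt q/(\underline D\varepsilon)$ for every $T$.*

### 4.2 Random Permutation Model

Let $f_s$ be the average of $F_t$ over the last $s$ periods. The remaining requests need not have a gap, and we measure the defect by

$$Z_s=\sup_{w\in\mathcal W}\Big\{(f-f_s)(w)-(f-f_s)(w^*)-\frac\varepsilon2\|w-w^*\|_2\Big\}.$$

**Lemma 7.** *Under the random permutation model, $\mathbb EZ_s\le CW\,G(s)/s$.*

**Theorem 4.** *The conclusions of Theorem 3 also hold under the random permutation model.*

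### 4.3 The Minimax Regret

Fix $\underline D=1/4$. Let $\mathrm{Reg}^*(T,q,\varepsilon)$ be the infimum over feasible policies of the worst regret under Assumptions 1 and 2. Regret never exceeds $2T$, so Theorems 1–4 give the following.

**Theorem 5.** *Let $q\ge2$, $T\ge2^{32}$ and $0\le\varepsilon\le2^{-16}$. Under the stochastic input model,*

$$\mathrm{Reg}^*(T,q,\varepsilon)=\Theta\left(\min\left\{T,\sqrt{T\log\Big(1+\frac q{1+\varepsilon^2T}\Big)}\right\}\right)$$

*with absolute constants, whether or not the policy knows $\mathcal P$. Under the random permutation model, $\mathrm{Reg}^*(T,q,\varepsilon)=\Theta(\sqrt q/\varepsilon)$ whenever $\varepsilon>0$ and $T\ge2^{16}q/\varepsilon^2$.*

## 5. Extensions

The proofs for this section are in Appendix D.

### 5.1 Gaps in Other Norms

An *$\ell_p$ gap* is Assumption 2 with the ball $\|\hat D-D\|_p\le\varepsilon$.

**Theorem 6.** *Let $1\le p\le2$, $q\ge2$, $0<\varepsilon\le2^{-16}$, $\underline D=1/4$ and $T\ge q^{2/p}/\varepsilon^2$. Under the stochastic input model with an $\ell_p$ gap $\varepsilon$, the minimax regret is $\Theta(q^{1/p}/\varepsilon)$.*

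### 5.2 Unknown Gap

Algorithm 1 is given $\varepsilon$, just as the two-stage algorithm of Zong and Jiang is given an error-bound constant. Without this input, the loss is a factor that depends on neither $T$ nor $q$.

**Theorem 7.** *Suppose Assumptions 1 and 2 hold with $\varepsilon>0$, and run Algorithm 1 with $\underline D$ in place of $\varepsilon$. In both input models, its regret is at most*

$$\frac C{\underline D}\cdot\frac{\sqrt q}\varepsilon\log^2\frac{e\underline D}\varepsilon .$$

### 5.3 General Function Settings

Let request $\theta_t$ offer actions $x\in\mathcal X$, with reward $r(x;\theta_t)\in[-1,1]$ and projected cost $c(x;\theta_t)\in[-1,1]^q$. Assume that a null action has zero reward and zero cost. Define

$$F_t(w)=D^\top w+\max_{x\in\mathcal X}\{r(x;\theta_t)-c(x;\theta_t)^\top w\},\qquad f=\mathbb EF_t,$$

and assume that the maximum is attained by a measurable selection. In Algorithm 1, let $\tilde x_t$ be a maximizer at $w_t$, and let rejection mean the null action.

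**Theorem 8.** *If the $\theta_t$ are i.i.d., $D\in[\underline D,1]^q$, and (3) holds with $\varepsilon\le\underline D$, then this algorithm is feasible and has regret at most $C\Gamma/\underline D$.*

The linear problem is a special case, so Theorem 1 shows that this bound is also optimal in $T$, $q$ and $\varepsilon$.

## 6. Conclusion

We have determined the minimax regret of the projected semi-infinite LP under a general position gap. For i.i.d. input it is $\Theta(\min\{T,\Gamma\})$, and for long horizons it is $\Theta(\sqrt q/\varepsilon)$ in both input models. A first-order algorithm attains these rates. We have not determined the optimal dependence on $\underline D$, the exact random-permutation rate for $T$ below order $q/\varepsilon^2$, or whether the logarithmic factor in Theorem 7 is necessary.

## Appendix A. Auxiliary Results

We use three standard facts.

**Fact 1 (Hölder and Paley–Zygmund).** If $0<\mathbb EZ^4<\infty$, then

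$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}},\qquad\mathbb P\big(Z^2\ge\tfrac14\mathbb EZ^2\big)\ge\frac9{16}\cdot\frac{(\mathbb EZ^2)^2}{\mathbb EZ^4}.$$

In particular, $\mathbb E|\zeta^\top v|\ge\|v\|_2/\sqrt3$ for a uniform sign vector $\zeta$.

**Fact 2 (Symmetrization and contraction).** Let $(\psi_j,c_j)_{j\le s}$ be i.i.d. with finite support, where each $\psi_j:\mathbb R\to\mathbb R$ is 1-Lipschitz. Let $X=\frac2s\sum_j\sigma_jc_j$, with independent uniform signs $\sigma_j$. For every bounded $\mathcal V\subset\mathbb R^q$ and $a\ge0$,

$$\mathbb E\sup_{v\in\mathcal V}\Big\{\mathbb E\psi_1(c_1^\top v)-\frac1s\sum_j\psi_j(c_j^\top v)-a\|v\|_2\Big\}\le\mathbb E\sup_{v\in\mathcal V}\{X^\top v-a\|v\|_2\}.$$

This is ghost-sample symmetrization, with the penalty split equally between the two samples, followed by contraction with an additive offset (Meir and Zhang 2003, Lemma 5).

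**Fact 3 (Hoeffding 1963, Theorem 4; see Gross and Nesme 2010 for vectors).** Draw $s$ vectors from a finite collection. The expectation of a convex function of their sum is no larger without replacement than with replacement.

**Lemma 8.** *Let $0\le\varepsilon\le\underline D\le1$.*

*(i) $\Gamma$ is nondecreasing in $T$, $\Gamma\le\sqrt q/\varepsilon$, and $C^{-1}\Gamma\le\sqrt{NL(N)}\le C\Gamma$.*

*(ii) $G(n)\le C\Gamma\min\{n/N,N/n\}^{1/4}$ for $1\le n\le T$.*

*(iii) $\min\{T,n_0\}\le C\Gamma/\underline D$.*

*Proof.* (i) With $u=1+\varepsilon^2T$, we have $\Gamma^2=(T/u)\cdot u\log(1+q/u)$. Both factors are nondecreasing in $T$, and they are at most $\varepsilon^{-2}$ and $q$ respectively. If $N=T$, then $M(T)\ge1/2$, so $\log(1+M(T))$ and $L(T)$ are comparable. If $N<T$, then $N/(2T)\le M(T)\le N/T<1$. Hence $\Gamma^2$ is comparable to $N$, while $1\le L(N)\le2$.

(ii) For $n\le N$ we have $M(n)\le M(N)N/n$. Thus

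$$L(n)\le L(N)+\log(N/n)\le2L(N)\sqrt{N/n},$$

and $G(n)\le\sqrt{2NL(N)}\,(n/N)^{1/4}$. For $N<n\le T$ we have $\lambda(n)=n/N$, so $G(n)\le\sqrt{NL(N)}\,(N/n)^{1/2}$. Now apply (i).

(iii) Let $n=\min\{T,n_0\}$. Then $\varepsilon^2n\le\underline D^2n\le C\log(e+q)$. Therefore

$$\log(1+M(n))\ge C^{-1}\log(e+q)\ge C^{-1}\underline D^2n.$$

By monotonicity, $\Gamma^2\ge n\log(1+M(n))\ge C^{-1}\underline D^2n^2$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

The bounds on the data are immediate. Let $v$ be the restriction of $w-w^*$ to the active coordinates, and let $v'\ge0$ be its restriction to the others. Put $\psi_t(a)=-a$ if request $t$ is high, and $\psi_t(a)=(-a)^+$ otherwise. Then

$$F_t(w)-F_t(w^*)\ge\ell_t(v)+\tfrac14\|v'\|_1,\qquad\ell_t(v):=\tfrac14\mathbf 1^\top v+\psi_t(c_t^\top v).\tag{6}$$

Each kind of request has mean consumption $\mathbf 1/2$. Hence

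$$\tfrac14\mathbf 1-\mathbb E[c\,\mathbb I\{\text{high}\}]=\tfrac18\mathbf 1=\tfrac13\mathbb E[c\,\mathbb I\{\text{not high}\}].$$

Using $a/3+(-a)^+\ge|a|/3$ and keeping only the generic requests, we get

$$\mathbb E\ell_t(v)\ge\frac\gamma6\,\mathbb E|\mathbf 1^\top v+\xi^\top v|\ge\frac\gamma6\,\mathbb E|\xi^\top v|,\tag{7}$$

where $\xi$ is a generic shape. The second inequality uses the symmetry of $\xi$. By Fact 1, the right side is at least $\gamma\|v\|_2/(6\sqrt3)\ge2\varepsilon\|v\|_2$. Since $1/4\ge2\varepsilon$, (6) proves the lemma. ∎

### B.2 Proof of Lemma 2

For any decisions $x$, let $S=TD-\sum_tc_tx_t$ and $J=\sum_{t\text{ high}}(1-x_t)$. The definition of the rewards gives

$$U-\sum_tr_tx_t=S^\top w^*+\tfrac12J.\tag{8}$$

Let $H_{i,\sigma}$ and $H'_{i,\sigma}$ count the high and the corrective requests with label $(i,\sigma)$. We build a hindsight solution. For each $i$, choose $\sigma$ with $H_{i,\sigma}\ge H_{i,-\sigma}$ and accept:

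- all high requests with label $(i,-\sigma)$;
- $\min\{H'_{i,-\sigma},H_{i,\sigma}-H_{i,-\sigma}\}$ corrective requests with label $(i,-\sigma)$;
- $\min\{H_{i,\sigma},H_{i,-\sigma}+H'_{i,-\sigma}\}$ high requests with label $(i,\sigma)$.

The accepted shapes sum to zero, and

$$J=\sum_{i,\sigma}(H_{i,\sigma}-H_{i,-\sigma}-H'_{i,-\sigma})^+.$$

A request is flat with probability at least $5/8$. By Hoeffding's inequality, at least $T/2$ requests are flat except with probability $e^{-T/32}$. In that case, add flat requests, fractionally if necessary, until $\sum_tx_t=T/2$. Every active constraint is then tight, so $x$ is feasible and $S^\top w^*=0$. In the other case, use $U-R_\Phi^*\le U\le T$.

The variable $Z=H_{i,\sigma}-H_{i,-\sigma}-H'_{i,-\sigma}$ is a sum of $T$ i.i.d. terms. Each term equals $1$ with probability $1/(8z)$, equals $-1$ with probability $1/(8z)+\delta/(2z)$, and is otherwise zero. Since $\delta\le2^{-10}$, we have $\cosh\delta-1\le0.6\delta^2$ and $1-e^{-\delta}\ge0.9\delta$. Thus

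$$\mathbb Ee^{\delta Z}=\Big(1+\frac{\cosh\delta-1}{4z}-\frac{\delta(1-e^{-\delta})}{2z}\Big)^T\le e^{-\delta^2T/(4z)}.$$

As $Z^+\le e^{\delta Z}/\delta$, identity (8) gives

$$\mathbb E[U-R^*_\Phi]\le\frac z\delta e^{-\delta^2T/(4z)}+Te^{-T/32}.$$

We have $z/\delta=2^9\sqrt{zn}$. By (5), $\delta^2T/(4z)\ge2^{10}$ and $T\ge2^{32}$. The claim follows. ∎

### B.3 Proof of Lemma 3

Call the last $n$ periods *late*. Let $Y_i$ be the sum of the signs of the late high requests whose label has index $i$. Let $s_i^*=\operatorname{sign}Y_i$, with zeros resolved by independent fair coins. By symmetry, $s^*$ is uniform on $\{\pm1\}^z$. It is independent of the early requests and of the policy's randomness.

Let $u$ be the uniform probability vector on the group $\{s^*\}\times[h]$. Then $S^\top u\ge-V$. Both $u$ and $w^*$ are probability vectors on the active constraints, so

$$S^\top(w^*-u)=\tfrac12\sum_tx_t\,\xi_t^\top(u-w^*).$$

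For a late high request with label $(i,\sigma)$, we have $\xi_t^\top(u-w^*)=\sigma s_i^*$ and

$$x_t\sigma s_i^*+(1-x_t)\ge\sigma s^*_i.$$

Substituting into (8) yields, on every sample path,

$$2\Big(U-\sum_tr_tx_t+V\Big)\ge A+\|Y\|_1-B,\tag{9}$$

where

$$A=\sum_{t\le T-n}x_t\,\xi_t^\top(u-w^*),\qquad B=\sum_{t\text{ late, not high}}|\xi_t^\top(u-w^*)|.$$

We bound the three terms in turn.

First, $\mathbb Eu=w^*$, and $u$ is independent of the early requests and decisions. Hence $\mathbb EA=0$.

Second, let $\nu=n/(4z)\ge1$. Then $\mathbb EY_i^2=\nu$ and $\mathbb EY_i^4\le\nu+3\nu^2\le4\nu^2$. Fact 1 gives $\mathbb E\|Y\|_1\ge z\sqrt\nu/2=\sqrt{zn}/4$.

Third, a corrective request contributes $1$ to $B$, and a flat request contributes $0$. Given the kinds of all requests, a generic shape is independent of $s^*$. Its expected contribution is therefore at most $\|u-w^*\|_2\le h^{-1/2}$. By (5),

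$$\mathbb EB\le n(\delta+\gamma h^{-1/2})\le2\alpha\sqrt{zn}=\sqrt{zn}/256.\tag{10}$$

Taking expectations in (9) proves the lemma, since $\frac12(\frac14-\frac1{256})>0.12$. ∎

### B.4 Proof of Theorem 1

The hypotheses give $N\ge2^{32}$. Choose

$$n=\lfloor2^{-30}N\rfloor,\quad h=\max\{1,\lceil\varepsilon^2N/4\rceil\},\quad z=\min\{\lfloor\log_2(q/h)\rfloor,\lfloor n/4\rfloor\}.\tag{11}$$

We have $n\ge4$ and $h\le\lceil q/4\rceil\le q/2$, so $z\ge1$. Also $\gamma^2n/h\le3600\cdot2^{-30}\le\alpha^2$. Thus (5) holds. By Lemmas 1–3, the instance is admissible and

$$\mathrm{Reg}_T(\pi)+v(\pi)\ge\sqrt{zn}/10.$$

Since $h\le1+\varepsilon^2N$, we have $q/h\ge\max\{2,M(N)\}$. Hence $\lfloor\log_2(q/h)\rfloor\ge L(N)/C$ and

$$\sqrt{zn}\ge C^{-1}\min\{N,\sqrt{NL(N)}\}.$$

If $N=T$, Lemma 8(i) finishes the proof. If $N<T$, then $L(N)\le2\le N$, so the minimum is $\sqrt{NL(N)}$, and Lemma 8(i) applies again. ∎

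### B.5 Proof of Theorem 2

Take $n$ and $h$ from (11) and let $z=1$. Then (5) holds, and $n\ge2^{-31}q/\varepsilon^2$. Draw $T$ i.i.d. requests from this instance.

Let $\mathcal E$ be the event that their empirical law satisfies (3) at $w^*$ with gap $\varepsilon$. On $\mathcal E$, the vector $w^*$ is optimal for the dual of (2), so $R_\Phi^*=U$. By Fact 2,

$$\mathbb E\sup_{\|v\|_2\le1}\Big\{\mathbb E\ell_1(v)-\frac1T\sum_t\ell_t(v)\Big\}\le2\sqrt{q/T}.$$

The supremum is non-negative, each $\ell_t$ is positively homogeneous, and $\mathbb E\ell_1(v)\ge2\varepsilon\|v\|_2$. By (6), $\mathcal E$ holds whenever the supremum is at most $\varepsilon$. Markov's inequality gives

$$\mathbb P(\mathcal E^c)\le\frac2\varepsilon\sqrt{q/T}\le\frac1{128}.$$

For $z=1$ we have $(u-w^*)_{(s,j)}=ss^*/(2h)$. Hence $A=s^*A'$, where $A'$ depends only on the early requests and decisions. The sign $s^*$ is uniform and independent of $(A',|Y_1|)$. Fact 1 gives

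$$\mathbb P\big(A\ge0,\ |Y_1|\ge\sqrt n/4\big)\ge\frac12\cdot\frac9{64}=\frac9{128}.$$

By (10), $\mathbb P(B\ge\sqrt n/8)\le4/128$. So by (9), with probability at least $4/128$, the event $\mathcal E$ holds and

$$U-\sum_tr_tx_t+V\ge\sqrt n/16.$$

The left side is always non-negative, by (8) and $S^\top w^*\ge-V$. Therefore

$$\mathbb E\Big[\mathbb I_{\mathcal E}\Big(R_\Phi^*-\sum_tr_tx_t+V\Big)\Big]\ge\frac{\sqrt n}{512}.$$

The event $\mathcal E$ depends only on the multiset of requests, and the order is uniform given the multiset. Some multiset in $\mathcal E$ therefore has $\mathrm{Reg}_T(\pi)+v(\pi)\ge\sqrt n/512$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4

(i) and (ii). In the definition of $n_k$, the first term increases with $k$ and the second does not. Once the second term attains the minimum, it continues to do so.

If the first term attains the minimum at $k$, then $n_{k+1}\le t_k+n_k+n_0=2n_k$, with equality if it also attains the minimum at $k+1$. If the second term attains it at $k$, then $T-t_{k+1}\le n_k+1$, so $n_{k+1}\le(n_k+1)/2\le2n_k/3$.

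In all cases $T-t_{k+1}\ge n_k$, which gives $n_{k+1}\ge\lfloor n_k/2\rfloor\ge n_k/3$. The algorithm stops only when fewer than $2n_0$ periods remain.

(iii) Write $n=n_k$, $L=L(n)$ and $\nu=\underline D^2n$. Then $\nu\ge10^4L$, so $\eta_k\le1/100$. By induction, $\omega_k(Q)$ and $\bar w_{k-1}$ lie in $\mathcal W$. Hence $\beta_k|\sinh(\eta_kQ_i)|\le W$. Using $\operatorname{arsinh}a\le\log(1+2a)$ and $\varepsilon\le\underline D$,

$$\eta_k|Q_i|\le\log(1+q+\varepsilon^2n)\le L+\log(1+\nu).$$

Since $L\ge1$ and $\nu\ge10^4L$,

$$\frac{|Q_i|}{\underline Dn}\le\frac{\sqrt L+\log(1+\nu)}{\sqrt\nu}\le0.01+0.1<\frac18.\qquad∎$$

### C.2 Proof of Lemma 5

**One period.** Fix a block $k$ and drop the index from $\eta_k$ and $\beta_k$. Lemma 4 gives $\|y_{k-1}\|_\infty\le3\underline Dn_k/8$, so $\|g_t\|_\infty\le3$. The choice $\kappa_t=3$ would give $Q^+\le Q$ and is admissible. Hence $\kappa_t\le3$ and $\|Q^+-Q\|_\infty\le6$.

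Let $w^+=\omega_k(Q^+)$. We can write $Q^+-Q=g_t-\kappa_t\mathbf 1+\varsigma$, where $\varsigma\ge0$ and $\varsigma_i>0$ only if $w_i^+=0$. If $\kappa_t>0$, its minimality implies $\|w^+\|_1=W$.

The map $\omega_k$ is the gradient of the convex function

$$\Psi_k(Q)=\bar w_{k-1}^\top Q+\frac\beta\eta\sum_i\big(\cosh(\eta Q_i)-1\big).$$

Consequently,

$$\Psi_k(Q^+)-\Psi_k(Q)\le(Q^+-Q)^\top w^+=g_t^\top w^+-W\kappa_t.$$

We have $\cosh(a+a')\le e^{|a'|}\cosh a$ and $\cosh a\le1+|\sinh a|$. The mean value theorem then gives

$$|w_i^+-w_{t,i}|\le6\eta e^{6\eta}\big(\beta+|w_{t,i}-\bar w_{k-1,i}|\big).$$

Since $18e^{0.06}<20$,

$$g_t^\top w_t\ge\Psi_k(Q^+)-\Psi_k(Q)+W\kappa_t-20\eta\big(q\beta+\|w_t-\bar w_{k-1}\|_1\big).\tag{12}$$

**One block.** The definition of $\tilde x_t$ gives

$$r_t\tilde x_t=F_t(w_t)+g_t^\top w_t-y_{k-1}^\top w_t/n_k.\tag{13}$$

For a scalar $a$, the function $y\mapsto\frac\beta\eta(\cosh(\eta y)-1)-ay$ is minimized at $y^\circ=\eta^{-1}\operatorname{arsinh}(a/\beta)$. Its minimum is at least

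$$-ay^\circ\ge-\frac{|a|}\eta\log\Big(1+\frac{2|a|}\beta\Big).$$

Applying this with $a=v_{k,i}$ for each $i$,

$$\Psi_k(y_k)\ge\bar w_{k+1}^\top y_k-\frac1\eta\sum_i|v_{k,i}|\log\Big(1+\frac{2|v_{k,i}|}\beta\Big).$$

Sum (12) and (13) over the block and use $\Psi_k(0)=0$:

$$\sum_{t\in I_k}r_t\tilde x_t\ge\sum_{t\in I_k}\big(F_t(w_t)+W\kappa_t\big)+\bar w_{k+1}^\top y_k-\bar w_k^\top y_{k-1}-E_k.$$

**All blocks.** The debt terms telescope to zero, because $y_0=0$ and $\bar w_{K+1}=0$. With $P=\sum_{t\le T'}\kappa_t$,

$$\sum_{t\le T'}r_t\tilde x_t\ge\sum_{t\le T'}F_t(w_t)+WP-\sum_kE_k.\tag{14}$$

**The cost of feasibility.** Let $t$ be the $j$-th period of block $k$, and let $Q$ be the queue after that period. Sum the inequality $g\le Q^+-Q+\kappa\mathbf 1$ over all periods up to $t$. By Lemma 4,

$$\sum_{\tau\le t}(c_\tau\tilde x_\tau-D)\le Q+\Big(1-\frac j{n_k}\Big)y_{k-1}+P\mathbf 1\le\Big(\frac{\underline Dn_k}2+P\Big)\mathbf 1.$$

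We have $n_k\le T-t$. If also $WP\le T-t$, the right side is at most $(T-t)D$, so $\sum_{\tau\le t}c_\tau\tilde x_\tau\le TD$. Thus $x_t=\tilde x_t$ for all $t\le\min\{T',T-WP\}$.

Since $T'<T$, the two decisions differ in at most $WP$ of the first $T'$ periods. Each such period costs at most $1$. The term $WP$ in (14) pays for this loss. ∎

### C.3 Proof of Lemma 6

Write $n,\rho,L,M,\lambda$ for the quantities of block $k$. Set

$$b=\frac1{1+\lambda},\qquad u=\frac{\sqrt q\,\rho}{2W},\qquad\mu=\min\{1,u\}.$$

Then $q\beta_k=2Wb$. By (4), $w^*\in\mathcal W$, so $\rho\le6W$ and $u\le3\sqrt q$.

By convexity, $\|\bar w_j-w^*\|_2\le A_j$ for $0\le j\le K+1$. Combining this with the $\ell_1$ diameter of $\mathcal W$,

$$\|v_k\|_2\le\rho,\qquad\|v_k\|_1\le2W\mu,\qquad\frac1n\sum_{t\in I_k}\|w_t-\bar w_{k-1}\|_1\le2W\mu.$$

For $a\ge0$, the function $m\mapsto m\log(1+a/m)$ is nondecreasing, and we give it the value $0$ at $m=0$. Jensen's inequality with weights $|v_{k,i}|/\|v_k\|_1$ yields

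$$\sum_i|v_{k,i}|\log\Big(1+\frac{2|v_{k,i}|}{\beta_k}\Big)\le\|v_k\|_1\log\Big(1+\frac{2\rho^2}{\beta_k\|v_k\|_1}\Big)\le2W\mu\log\Big(1+\frac{2u^2}{\mu b}\Big).$$

Therefore $E_k-\varepsilon n\rho/12\le2W\sqrt n\,\Delta$, where

$$\Delta=\frac\mu{\sqrt L}\log\Big(1+\frac{2u^2}{\mu b}\Big)+20\sqrt L\,(b+\mu)-\frac{\sqrt\lambda\,u}{12}.\tag{15}$$

It remains to show that $\Delta\le Cb\sqrt L$. Fix an absolute constant $\lambda_0\ge1$ such that $\log(3+2\lambda)+42\le\sqrt\lambda/12$ for all $\lambda\ge\lambda_0$.

**Case 1: $\lambda\ge\lambda_0$.** Here $1\le L\le2$. We claim that

$$\mu\log\Big(1+\frac{2u^2}{\mu b}\Big)\le u\Big(\log\Big(1+\frac2b\Big)+2\Big).$$

For $u\le1$ this holds because $\mu=u$. For $u>1$, the left side is at most $\log(1+2/b)+2\log u$. Hence

$$\Delta\le40b+u\Big(\log\Big(1+\frac2b\Big)+42-\frac{\sqrt\lambda}{12}\Big).\tag{16}$$

Since $1+2/b=3+2\lambda$, we get $\Delta\le40b$.

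**Case 2: $\lambda<\lambda_0$.** From $1/M=1/q+\lambda$ and $u^2\le9q$,

$$1+2u^2\le(1+M)(1+2u^2/M)\le(1+M)(19+2\lambda u^2).$$

By monotonicity in $\mu$,

$$\mu\log\Big(1+\frac{2u^2}{\mu b}\Big)\le\log\frac1b+L+\log(19+2\lambda u^2).\tag{17}$$

The last term is at most $C+\sqrt\lambda\,u/12$. Since $L\ge1$ and $b\ge1/(1+\lambda_0)$, (15) gives $\Delta\le Cb\sqrt L$. ∎

### C.4 Proof of Proposition 1

By Lemma 4(i), the coefficient of $A_k$ in $\sum_jn_j\rho_j$ is at most $6n_k$ for $1\le k\le K$. Also $n_1+n_K\le3n_0$ and $\varepsilon W\le2$. Hence

$$\frac\varepsilon{12}\sum_kn_k\rho_k\le\frac\varepsilon2\sum_{t\le T'}\|w_t-w^*\|_2+\frac{n_0}2.$$

By Lemmas 4(ii) and 8(ii), $\sum_kG(n_k)$ is at most $C\Gamma$ times a sum of four geometric series. Thus $\sum_kG(n_k)\le C\Gamma$. Lemmas 5 and 6 complete the proof. ∎

### C.5 Proof of Theorem 3

If $T<2n_0$, the regret is at most $T\le2\min\{T,n_0\}$, and Lemma 8(iii) applies.

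Otherwise, $w_t$ depends only on the first $t-1$ requests. By (3),

$$\mathbb EF_t(w_t)=\mathbb Ef(w_t)\ge f(w^*)+\varepsilon\,\mathbb E\|w_t-w^*\|_2.$$

Proposition 1 then bounds the expected reward from below by $T'f(w^*)-n_0-CW\Gamma$. By (4), $\mathbb ER_\Phi^*\le Tf(w^*)$ and $f(w^*)\le1$. The regret is therefore at most $3n_0+CW\Gamma$. Parts (i) and (iii) of Lemma 8 give both claims. ∎

### C.6 Proof of Lemma 7

The variable $Z_s$ is a convex function of the vector that counts how often each of the $T$ requests is sampled. By Fact 3, we may sample with replacement. Apply Fact 2 with

$$\psi_j(a)=(r_j-c_j^\top w^*-a)^+-(r_j-c_j^\top w^*)^+$$

to get

$$\mathbb EZ_s\le\mathbb E\sup_{\|v\|_1\le2W}\Big\{X^\top v-\frac\varepsilon2\|v\|_2\Big\}.\tag{18}$$

Each coordinate of $X$ satisfies $\mathbb Ee^{\theta X_i}\le e^{2\theta^2/s}$ for all real $\theta$. Averaging over $\theta\sim\mathcal N(0,s/8)$ gives $\mathbb Ee^{sX_i^2/16}\le\sqrt2$. So $\Lambda=q^{-1}\sum_ie^{sX_i^2/16}$ satisfies $\Lambda\ge1$ and $\mathbb E\Lambda\le\sqrt2$.

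For $|a|\ge\tau\ge0$,

$$(|a|-\tau)^2\le a^2-\tau^2\le\frac{16}se^{s(a^2-\tau^2)/16}.$$

Given $m>0$, choose the random threshold $\tau=4\sqrt{\log^+(64m\Lambda)/s}$. Then

$$\sum_i\big((|X_i|-\tau)^+\big)^2\le\frac{16q}s\Lambda e^{-s\tau^2/16}\le\frac q{4ms}.$$

Hence $X^\top v\le\tau\|v\|_1+\frac12\sqrt{q/(ms)}\,\|v\|_2$. The supremum in (18) is at most

$$2W\tau+W\Big(\sqrt{\frac q{ms}}-\varepsilon\Big)^+.$$

If $\lambda(s)\le1$, take $m=M(s)$. The second term is at most $W/\sqrt s$, and Jensen's inequality gives $\mathbb E\tau\le C\sqrt{L(s)/s}$.

If $\lambda(s)>1$, take $m=1/\lambda(s)$. The second term vanishes, and $\sqrt{\log^+a}\le a$ gives $\mathbb E\tau\le C/(\lambda(s)\sqrt s)$.

In both cases $\mathbb EZ_s\le CW\,G(s)/s$. ∎

### C.7 Proof of Theorem 4

The case $T<2n_0$ is as in Theorem 3. Otherwise, let $s=T-t+1$. Given the first $t-1$ requests, request $t$ is uniform among the remaining $s$. By (3) and the definition of $Z_s$,

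$$\mathbb E[F_t(w_t)-F_t(w^*)\mid\text{past}]=f_s(w_t)-f_s(w^*)\ge\frac\varepsilon2\|w_t-w^*\|_2-Z_s.$$

Also $\mathbb EF_t(w^*)=f(w^*)$ and $R_\Phi^*\le Tf(w^*)$. By Proposition 1, the regret is at most

$$3n_0+CW\Gamma+\sum_{s=1}^T\mathbb EZ_s.$$

Lemmas 7 and 8(ii) bound the last sum by

$$CW\Gamma\sum_{s\ge1}\frac1s\min\{s/N,N/s\}^{1/4}\le CW\Gamma.$$

Lemma 8(iii) completes the proof. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 6

The $\ell_p$ ball of radius $\varepsilon$ contains the Euclidean ball of radius $\varepsilon q^{1/2-1/p}$. Theorem 3 therefore gives the upper bound.

For the lower bound, let $p'$ be the conjugate exponent. An $\ell_p$ gap is equivalent to (3) with the norm $\|\cdot\|_{p'}$. Use the instance of Section 3.1 with

$$z=1,\qquad h=\lfloor q/2\rfloor,\qquad n=\lfloor2^{-30}h^{2/p}/\varepsilon^2\rfloor.$$

The first two conditions of (5) hold. The third was used only in (10), and we replace it by $\gamma\sqrt n\,h^{-1/p}\le\alpha$, which also holds.

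We change only the generic shape. Let $\Pi$ be the orthogonal projection that averages within each group. Set $\theta=h^{1/2-1/p}\le1$ and $\Sigma=I-(1-\theta)\Pi$. The new generic shape is $\xi=\frac12\Sigma\zeta$, where $\zeta$ is a uniform sign vector. It is symmetric and lies in $[-1,1]^{q_0}$.

Since $p'\ge2$ and $\Pi v$ is constant on groups of size $h$,

$$\|v\|_{p'}\le\|v-\Pi v\|_2+\theta\|\Pi v\|_2\le\sqrt2\,\|\Sigma v\|_2.$$

By (7) and Fact 1,

$$\mathbb E\ell_t(v)\ge\frac\gamma{12\sqrt3}\|\Sigma v\|_2\ge\frac{30\varepsilon}{12\sqrt6}\|v\|_{p'}\ge\varepsilon\|v\|_{p'}.$$

So the instance has an $\ell_p$ gap $\varepsilon$.

Lemma 2 is unchanged, because its solution rejects all generic requests. In Lemma 3, the vector $u-w^*$ lies in the range of $\Pi$. A generic request therefore contributes at most $\theta h^{-1/2}=h^{-1/p}$ to $B$ in expectation, and (10) still holds. Every feasible policy thus has regret at least $\sqrt n/10\ge C^{-1}q^{1/p}/\varepsilon$. ∎

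### D.2 Proof of Theorem 7

Let $\chi=\underline D/\varepsilon$ and $\ell=\log(e\chi)$. A hat marks a quantity computed with $\underline D$ in place of $\varepsilon$. Then $\hat\lambda=\chi^2\lambda$, $\hat b\le b$ and $\hat L\le L$.

Lemmas 4 and 5 hold for the hatted parameters. Formula (15) holds with $\hat b$ and $\hat L$ in its first two terms and the true $\lambda$ in its last term. Choose an absolute constant $\lambda_1\ge1$ such that

$$\log(3+2\chi^2\lambda)+42\le\sqrt\lambda/12\qquad\text{whenever }\lambda\ge\lambda_1\ell^2.$$

If $\lambda\ge\lambda_1\ell^2$, the derivation of (16) gives $\Delta\le40\hat b\le40b$.

If $\lambda<\lambda_1\ell^2$, apply (17) to the hatted quantities. We have $\log(1/\hat b)\le C\ell$ and $\log(19+2\chi^2\lambda u^2)\le C\ell+\sqrt\lambda\,u/12$. Hence $\Delta\le C(\ell+\sqrt L)$.

For every $n$, $\sqrt{nL(n)}\le2G(n)+2\sqrt n$. By Lemma 4(ii),

$$\sum_k\Big(E_k-\frac{\varepsilon n_k\rho_k}{12}\Big)\le CW\Big(\Gamma+\ell\sum_{k:\,n_k<\lambda_1\ell^2q/\varepsilon^2}\sqrt{n_k}\Big)\le CW\ell^2\frac{\sqrt q}\varepsilon.$$

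Proposition 1 therefore holds with this bound in place of $CW\Gamma$. The rest of the proofs of Theorems 3 and 4 is unchanged. ∎

### D.3 Proof of Theorem 8

The null action gives $F_t(w)\ge D^\top w$, so (4) holds. Replace $r_t\tilde x_t$ by $r(\tilde x_t;\theta_t)$ and $c_t\tilde x_t$ by $c(\tilde x_t;\theta_t)$. Identity (13) holds because $\tilde x_t$ is a maximizer.

The proofs of Lemmas 4–6 and Proposition 1 use the requests only through (4), (13), the bounds on rewards and costs, and the null action. They therefore apply unchanged, and so does the proof of Theorem 3. ∎
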